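# A Dichotomy for Learning Primitive Rational Graphons from Networks of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When many networks of bounded size are drawn from one graphon, the latent positions of their nodes cannot be estimated consistently. Sogan and Rebafka (2026) ask whether the graphon still can. No estimator succeeds at all smooth graphons, so the problem is to decide which graphons are determined by the law of a bounded sample, that is, are finitely forcible. We decide this for every primitive rational graphon, where primitive means that it does not factor through a rational map of degree at least two. Such a graphon is finitely forcible if and only if it has infinite rank. The same holds for positive latent densities on $(0,1]$ whose logarithmic derivative is rational with no pole there, which covers the logistic $\beta$-model with uniform node effects. It follows that finitely forcible analytic graphons are dense in every $C^r$ norm. Within a class of Lipschitz graphons with uniformly increasing degrees, one estimator is consistent at all these forcible graphons, provided that the networks reach a size depending only on the graphon. This size is not explicit in general. It is at most 20 for a family converging to $uv$, although no size suffices for $uv$ itself.

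## 1 INTRODUCTION

Many network datasets grow by acquiring more graphs while each graph stays small. Sogan and Rebafka (2026) estimate a common graphon from such data by sorting all nodes jointly by degree. Their consistency theorem needs a network whose size diverges. In their simulations with $W(u,v)=uv$ and 30 nodes per network, the error levels off as networks are added. They leave open whether any estimator is consistent when sizes are bounded.

Over the whole nonparametric class, a moment argument of Lovász and Szegedy (2011) gives a negative answer. That argument applies to graphons of finite rank, such as polynomials. It says nothing about $1/(1+u+v)$ or the logistic graphon. One might expect the same failure there, because a bounded sample has finitely many outcomes, while the unknown is a function. We show that these graphons, and all primitive rational graphons of infinite rank, are determined by bounded samples.

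**Main contributions**

1. We prove that a primitive rational graphon is identifiable from networks of some bounded size exactly when its denominator does not split into a function of $u$ times a function of $v$ (Theorem 3.1). Competing graphons are only assumed measurable. The latent density may be any density satisfying Condition 2.2.
2. We deduce that identifiable real-analytic graphons are dense in every $C^r$ norm (Corollary 3.2).
3. On the Lipschitz class of Sogan and Rebafka, we give a confidence set that is always valid and shrinks at every graphon identifiable at the observed sizes. We also show that no graphon of finite rank in the class is identifiable (Theorem 3.3).

**Related Works** Estimators for unaligned networks typically align nodes, by degree (Chan and Airoldi, 2014; Sogan and Rebafka, 2026), by optimal transport (Xu et al., 2021) or by a learned ordering (Azizpour et al., 2025). Our argument does not estimate the position of any observed node.

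In combinatorics, identifiability from bounded samples is called finite forcibility. Constant graphons (Chung et al., 1989) and block models (Lovász and Sós, 2008) are finitely forcible. Lovász and Szegedy (2011) added the indicators of monotone polynomial inequalities, and proved that non-constant polynomials are not forcible. Every graphon occurs inside a finitely forcible one (Cooper et al., 2018), and can fill almost all of it (Král' et al., 2020). Those constructions attach discontinuous auxiliary parts.

Lovász and Szegedy asked whether a non-constant smooth forcible graphon exists. Zhang (2026) answered this by constructing real-analytic kernels that are forcible among all bounded kernels. This is the closest earlier result. Theorem 3.1 passes from existence to a criterion for graphons given in advance, in a class that is dense among smooth graphons. We know of no earlier criterion of this kind.

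The proof borrows several ideas. The conversion of rooted constraints into unrooted ones follows Lovász and Szegedy (2011, Section 3.1). Characterizing a law by integration by parts is the idea of Stein (1972). We also use Prony's classical method, and the partial fraction identity behind the loop equations of random matrix theory (Johansson, 1998).

## 2 BACKGROUND

**Graphon** A *kernel* is a bounded symmetric measurable function on $[0,1]^2$. A *graphon* is a kernel with values in $[0,1]$. A network is sampled from $W$ by drawing independent uniform positions $u_i$ and joining each pair independently with probability $W(u_i,u_j)$. Let $p_n(W)$ be the law of the $n$-node network. For a simple graph $F$, put
$$t(F,W)=\int\prod_{ij\in E(F)}W(u_i,u_j)\prod_i du_i .$$
Write $U\sim_nW$ if $t(F,U)=t(F,W)$ for all $F$ with at most $n$ vertices. For graphons, inclusion–exclusion shows that this is equivalent to $p_n(U)=p_n(W)$.

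**Graphon identifiability** Two kernels are *weakly isomorphic* if $U\sim_nW$ for all $n$. Equivalently, they agree almost everywhere after a measure-preserving map is applied to the arguments of each (Borgs et al., 2010). We call $W$ *$n$-identifiable* if every graphon $U\sim_nW$ is weakly isomorphic to $W$. It is *finitely forcible* if this holds for some $n$.

Let $g_W(u)=\int_0^1W(u,v)\,dv$. For $L,L_1>0$, let $\mathcal W(L,L_1)$ be the set of $L$-Lipschitz graphons with $g_W(v)-g_W(u)\ge L_1(v-u)$ for $u<v$. These are the assumptions of Sogan and Rebafka. The class is compact in the supremum norm. Weakly isomorphic members are equal, since increasing degrees fix the representation (Bickel and Chen, 2009).

**Rational graphons** A *rational graphon* is a graphon $V=P/Q$, where $P,Q$ are coprime real polynomials and $Q$ has no zero on $[0,1]^2$. Both $P$ and $Q$ are then symmetric.

**Condition 2.1 (Primitivity).** The sections $V(\cdot,v)$, $v\in[0,1]$, generate the field of real rational functions of one variable.

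By Lüroth's theorem, this fails only if all sections are rational functions of one rational map of degree at least two.

**Condition 2.2 (Latent density).** The function $h$ is a positive differentiable probability density on $(0,1]$, and $\tau=h'/h$ is a rational function with no pole in $(0,1]$.

Let $\psi$ be the quantile function of $h$. The uniform density, with $\psi(u)=u$, is the main case. The condition also allows $\psi(u)=u^s$ for $s>0$, $\psi(u)=(e^{au}-1)/(e^a-1)$, and truncated Gaussian densities.

## 3 ESTIMATION FROM NETWORKS OF BOUNDED SIZE

We observe $M$ independent networks sampled from $W$, with deterministic sizes $n^{(m)}\le\bar n$. The bound $\bar n$ is fixed and $M\to\infty$.

### 3.1 Estimation

Let $M_s$ be the number of networks with at least $s$ nodes. From each of them, take the graph induced on $s$ nodes drawn at random without replacement. Let $\widehat p_s$ be the empirical law of these graphs. With the Euclidean norm, define
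$$\Gamma(U)=\sum_{s\le\bar n}M_s\|\widehat p_s-p_s(U)\|^2 .$$
Let $\widehat W$ be a measurable minimizer of $\Gamma$ over $\mathcal W(L,L_1)$, and put
$$\mathcal K_\delta=\{U\in\mathcal W(L,L_1):\Gamma(U)\le\bar n/\delta\}.$$
This is an ordinary minimum distance procedure. It uses neither rationality nor the size at which $W$ becomes identifiable. We make no claim about its running time.

### 3.2 Theoretical results

**Theorem 3.1 (Dichotomy).** *Let the rational graphon $V=P/Q$ satisfy Condition 2.1, let $h$ satisfy Condition 2.2, and put $W(u,v)=V(\psi(u),\psi(v))$. The following are equivalent.*

1. *$W$ is finitely forcible.*
2. *$W$ has infinite rank.*
3. *$Q(x,y)$ is not of the form $Q_1(x)Q_2(y)$.*

*When they hold, there is $n$ such that every kernel $U\sim_nW$ is weakly isomorphic to $W$.*

The new implication is $3\Rightarrow1$. Its proof first shows that a competitor $U$ is the same rational function $V$ over an unknown measure $\mu$ on $\mathbb R$. To identify $\mu$, one would like to integrate the sections of $V$ by parts. This doubles their poles, which simple graphs cannot in general express. We use divided differences of weighted degree functions instead. The resulting identities are nonlinear in $\mu$ and are known only on its support, which may be discrete or unbounded. The main work is to prove that they still determine $\mu$.

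**Corollary 3.2 (Density).** *For every integer $r\ge0$, each $C^r$ graphon is a $C^r$ limit of finitely forcible rational graphons.*

**Theorem 3.3 (Consistency with bounded sizes).** *Let $W\in\mathcal W(L,L_1)$ and $\delta\in(0,1)$.*

1. *For every $M$, $\mathbb P(W\in\mathcal K_\delta)\ge1-\delta$.*
2. *Suppose that $W$ is $n$-identifiable and $M_n\to\infty$. Then $\mathbb E\|\widehat W-W\|_\infty^2\to0$. There are also numbers $\epsilon_M\to0$ such that, whenever $W\in\mathcal K_\delta$, all of $\mathcal K_\delta$ lies within $\epsilon_M$ of $W$ in the supremum norm.*
3. *Suppose that $W$ has finite rank. For every $\bar n$, there are graphons $U\ne W$ in $\mathcal W(2L,L_1/2)$, arbitrarily close to $W$, under which the data have the same law for all $M$.*

Part 2 applies to every member of the class that satisfies the equivalent conditions of Theorem 3.1. Part 3 adapts the moment argument of Lovász and Szegedy to the Lipschitz class.

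## 4 EXAMPLES

The graphons
$$\frac1{1+u+v},\qquad\frac{uv}{1+uv},\qquad\frac1{1+(u-v)^2}$$
are finitely forcible. The first two have sections of degree one, so they are primitive. For the third, the reciprocals of two sections differ by a non-constant affine function. Its degree function is not monotone, which Theorem 3.1 permits.

The $\beta$-model (Chatterjee et al., 2011) with uniform node effects has graphon
$$W(u,v)=\big(1+e^{-a(u+v)-b}\big)^{-1},\qquad a>0,\ b\in\mathbb R .$$
With $\psi(u)=(e^{au}-1)/(e^a-1)$, the corresponding $V$ has sections of degree one and a denominator that does not split. Hence $W$ is finitely forcible. It also lies in some $\mathcal W(L,L_1)$, so $\widehat W$ is consistent once the sizes exceed a fixed threshold.

Benchmark graphons 1–4 of Sogan and Rebafka, including $uv$, have finite rank and are not identifiable at any size. The next family has an elementary proof of forcibility. We include it to show that the required size can be small arbitrarily close to $uv$.

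**Proposition 4.1.** *For $0<\epsilon<1$, the graphon*
$$W_\epsilon(u,v)=\frac{(1-\epsilon uv)^{-2}-1}{(1-\epsilon)^{-2}-1}$$
*is 20-identifiable. As $\epsilon\to0$, it converges to $uv$ with all derivatives.*

## 5 CONCLUSION

For primitive rational graphons, finite rank is the only obstruction to identification from bounded samples. Consistent estimation of a graphon therefore does not require consistent estimation of latent positions.

Three questions remain. We do not classify imprimitive rational graphons, beyond those covered through Condition 2.2. The proof gives no explicit general bound on the network size. We also obtain neither a convergence rate nor a fast algorithm.

# Supplementary Materials

## A PROOFS OF THEORETICAL RESULTS

**Notations.** In Sections A.1–A.4, Conditions 2.1 and 2.2 hold and $Q$ does not split. We regard $W$ as $V$ on the probability space $([0,1],\mu_0)$, where $d\mu_0=h\,dy$. The density extends to a positive analytic function slightly beyond 1. It is integrable and monotone near 0, so $yh(y)\to0$ as $y\to0$. *Generic* means outside the zero set of a nonzero polynomial.

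Let $\mathrm{Pol}_s$ denote the polynomials in $y$ of degree at most $s$, and let $d=\max(\deg_yP,\deg_yQ)$. If $P_1,Q_1$ are coprime polynomials over a field, with maximal degree $d$, a dimension count gives
$$P_1\mathrm{Pol}_s+Q_1\mathrm{Pol}_s=\mathrm{Pol}_{s+d}\qquad(s\ge d).\tag{1}$$
Applying this over $\mathbb R(z)$ yields a nonzero $\sigma\in\mathbb R[z]$ and polynomials $A_t,A_t'$, of degree at most $d$ in $y$, with
$$\sigma(z)y^t=A_t(y,z)P(y,z)+A_t'(y,z)Q(y,z)\qquad(0\le t\le2d).\tag{2}$$

### A.1 Transfer of identities

Consider simple graphs with two kinds of labelled vertices: $k$ pairwise non-adjacent *anchors*, and some *roots*. Write $t(F,U)(x;b)$ for the density with the roots fixed at $x$ and the anchors at $b$. For $V$, unlabelled vertices are integrated against $\mu_0$.

**Lemma A.1.** *Let $\lambda:(0,1)^k\to\mathbb R^p$ be real analytic. Suppose that finitely many identities*
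$$\sum_jc_j(\lambda(\beta))\,t(F_j,V)(y;\beta)=0$$
*hold for all $y$ and $\beta$, where the $c_j$ are real polynomials. For almost every $\beta^\circ$ and every neighbourhood $\mathcal N$ of $\lambda(\beta^\circ)$, there is $n$ with the following property. Each kernel $U\sim_nW$ admits $b\in[0,1]^k$ and $\lambda^*\in\mathcal N$ for which all the identities*
$$\sum_jc_j(\lambda^*)\,t(F_j,U)(x;b)=0$$
*hold for almost every $x$.*

*Proof.* We first remove the roots. Take one root $x$, let $z$ list the other labelled vertices, and write $f(x;z)$ for the left side of an identity. Let $f_l(x;z)$ be the density of $F_l$ after deleting the edges inside $z$. Then $f(\cdot;z)$ is a linear combination of the $f_l(\cdot;z)$.

Since $L^2$ is separable, for almost every $z$ each $f_l(\cdot;z)$ lies in the support of the law of $f_l(\cdot;z')$, with $z'$ random. For such $z$, whatever the coefficients, $f(\cdot;z)=0$ is equivalent to
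$$\int f(x;z)f_l(x;z')\,dx=0\quad\text{for all }l\text{ and almost all }z'.$$
These are again identities between simple graphs. The vertex $x$ is now unlabelled, and the new roots $z'$ have no labelled neighbours.

After doing this for every original root, no two labelled vertices are adjacent, so squaring creates no multiple edges. Sum the squares and integrate out the roots. The result is a polynomial $J(\lambda,\theta_U(b))$, where $\theta_U(b)$ is a finite vector of densities labelled only at the anchors. We have $J(\lambda(\beta),\theta_V(\beta))=0$. By Fubini, for almost every $b$ and all $\lambda^*$, the equation $J(\lambda^*,\theta_U(b))=0$ implies the desired identities.

Let $\mathcal Y$ and $\mathcal X$ be the complex Zariski closures of the images of $(\lambda,\theta_V)$ and $\theta_V$. Both maps are real analytic on a connected set, so these varieties are irreducible and defined over $\mathbb R$. The projection $\mathcal Y\to\mathcal X$ is dominant. By generic smoothness, on a dense Zariski open subset of $\mathcal Y$ it is a submersion between smooth points. Almost every $\beta^\circ$ is mapped into this subset. By the implicit function theorem, each real $\theta\in\mathcal X$ in some ball of radius $\epsilon$ about $\theta^\circ=\theta_V(\beta^\circ)$ lifts to a real point $(\lambda^*,\theta)\in\mathcal Y$ with $\lambda^*\in\mathcal N$. There $J$ vanishes.

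For any fixed polynomial $\Pi$, the means of $\Pi(\theta_U)$ and $\Pi(\theta_V)$ agree when $n$ is large. Take for $\Pi$ the sum of squares of real equations for $\mathcal X$. This gives $\theta_U(b)\in\mathcal X$ almost everywhere. Next take
$$\Pi(\theta)=(\epsilon^2-|\theta-\theta^\circ|^2)\,(1-|\theta-\theta^\circ|^2/R^2)^{2s},$$
with $R$ and then $s$ large. Its mean under $V$ is positive, and it is nonpositive outside the ball. Hence $\theta_U(b)$ lies in the ball with positive probability. ∎

### A.2 Recovering a coordinate

Treat $\beta_1,\beta_2,\dots$ as indeterminates. Put $\mathbb F=\mathbb R(\beta_1,\beta_2,\dots)$, $f_i=V(y,\beta_i)$ and $B_I(y)=\prod_{i\in I}Q(y,\beta_i)$. A *form in $I$* is an $\mathbb F$-linear combination of the products $\prod_{i\in I'}f_i$ with $I'\subseteq I$. It represents ways of joining one vertex to anchors without repeating an edge.

**Lemma A.2.** *There are an integer $k_0$, a nonzero $\omega\in\mathbb R[y,\beta_1,\dots,\beta_{k_0}]$ divisible by $\sigma(y)$, and disjoint sets $I_1,\dots,I_{d+1}\subseteq[k_0]$, with the following properties.*

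1. *For each $l$, there is a nonzero form $R_l$ in $I_l$ such that $R_l^+=yR_l$ is also a form in $I_l$.*
2. *If $I\supseteq[k_0]$ is finite and $t\le d(|I|-k_0)$, then $\omega y^t/B_I$ equals $R_1\cdots R_{d+1}$ times a form in $I\setminus\bigcup_lI_l$.*

*Proof.* The $f_i$ generate $\mathbb F(y)$ over $\mathbb F$. Otherwise $y$ has a conjugate $y'\ne y$ with $V(y',\beta_i)=V(y,\beta_i)$ for all $i$. The equation for $i=1$ makes $y'$ algebraic over $\mathbb R(y,\beta_1)$. Thus $\beta_2$ is transcendental over $\mathbb R(y,y')$, and the equation for $i=2$ gives $V(y',\cdot)=V(y,\cdot)$. Condition 2.1 then forces $y'=y$.

The $2^s$ products on $s$ indices lie in a space of dimension $ds+1$, so they are dependent for large $s$. Take the least such $s$. A dependence reads $f_1A'=A$, with $A,A'$ forms in $\{2,\dots,s\}$, and $A'\ne0$ by minimality. By symmetry, each $f_i$ is a ratio of forms in any $s-1$ other indices.

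Consider the elements of $\mathbb F(y)$ that are ratios of forms avoiding any prescribed finite set of indices. They form a field, because we can add and multiply using disjoint indices. This field contains $\mathbb F$ and all the $f_i$, so it contains $y$. Hence, for some $k_*$, there is a nonzero form $R$ in $[k_*]$ with $yR$ also a form. This is a linear condition, so the coefficients can be taken in $\mathbb R[\beta_1,\dots,\beta_{k_*}]$.

Take copies $R_1,\dots,R_{2d+1}$ on consecutive disjoint groups of indices. Set
$$k_0=(2d+1)k_*+\deg\sigma,\qquad\omega=\sigma(y)\,B_{[(2d+1)k_*]}\prod_{l\le2d+1}R_l .$$
Every element of $R_{d+2}\cdots R_{2d+1}\mathrm{Pol}_d$ is a form in the last $d$ groups. By (1), each further index $i$ raises the permitted degree by $d$ and adds the denominator $Q(y,\beta_i)$. This proves part 2. ∎

A *weight* is a linear combination of the functions in part 2, with coefficients rational in $\beta$. Let $F$ be a simple graph with at most one root and with a weight $c_v$ at every vertex. Its *weighted density* for a measure $\mu$ is the integral of
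$$\prod_vc_v(y_v)\prod_{vv'\in E(F)}V(y_v,y_{v'})$$
against $\mu$ in all variables except the root.

Given real $\beta_1,\dots,\beta_k$ with $\sigma(\beta_i)\neq0$, call a positive measure $\mu$ on $\mathbb R$, with support $S$, *tame* if:

- its mass is at most one and it does not charge the zeros of $\omega$;
- for some $C$, $|P(y,z)|\le C|Q(y,z)|$ whenever $y\in S$ and $z\in S\cup\{\beta_1,\dots,\beta_k\}$.

For such $y,z$, equation (2) gives
$$|\sigma(z)|(1+|y|)^d\le C_z|Q(y,z)|,\tag{3}$$
with $C_z$ independent of $y$. Weights are bounded on $S$, since they are forms. The measure $\mu_0$ is tame for generic $\beta\in(0,1)^k$.

**Lemma A.3.** *Let $k>k_0$, and let $\lambda(\beta)$ be analytic and include $\beta$ among its coordinates. Fix finitely many affine identities between weighted densities, with coefficients polynomial in $\lambda$, that hold for $\mu_0$ at $\lambda(\beta)$ for generic $\beta$.*

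*For almost every $\beta^\circ$ and every small neighbourhood $\mathcal N$ of $\lambda(\beta^\circ)$, there is $n$ such that each kernel $U\sim_nW$ admits $\lambda^*\in\mathcal N$, a set $\Omega\subseteq[0,1]$ and a measurable $\varphi:\Omega\to\mathbb R$ with*
$$U(x,x')=V(\varphi(x),\varphi(x'))\quad\text{a.e. on }\Omega^2 .$$
*At the parameter $\lambda^*$, the image $\mu$ under $\varphi$ of Lebesgue measure on $\Omega$ is tame and satisfies the identities for $\mu$-almost every root.*

*Proof.* Expand every weight as in Lemma A.2(2). The given identities become identities between anchored simple graphs. Add the following ones.

(a) $R_l^+R_{l'}=R_lR_{l'}^+$ for $l\ne l'$.

(b) For each $i\le k$, the identity $f_i\cdot[R\,Q(y,\beta_i)]=[R\,P(y,\beta_i)]$. Here $R$ is a product of $d$ of the forms $R_1,\dots,R_{d+1}$ whose groups avoid $i$. In the brackets, $y^tR$ is written by replacing $t$ factors $R_l$ with $R_l^+$.

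(c) The two-root identity $c_0(y)c_0(z)\,(Q(y,z)V(y,z)-P(y,z))=0$, where $c_0=\omega/B_{[k_0+1]}$. The functions $c_0y^t$ with $t\le d$ are weights.

Clear denominators in $\beta$ and apply Lemma A.1. Choose $\mathcal N$ so that neither these denominators nor any $\sigma(\beta_i)$ vanishes on it. Forms are now evaluated by replacing $f_i$ with $U(x,b_i)$, and $\beta$ denotes the corresponding coordinates of $\lambda^*$.

On $\Omega_0=\{R_1\cdots R_{d+1}\ne0\}$, put $\varphi=R_1^+/R_1$. By (a) and (b),
$$U(x,b_i)\,Q(\varphi(x),\beta_i)=P(\varphi(x),\beta_i).$$
By (2), $P$ and $Q$ do not vanish together here, so $U(x,b_i)=V(\varphi(x),\beta_i)$. Each weight therefore takes its value at $\varphi(x)$ on $\Omega_0$. It vanishes off $\Omega_0$ by Lemma A.2(2).

Put $\Omega=\{x\in\Omega_0:\omega(\varphi(x))\ne0\}$. All weights vanish off $\Omega$. Since $\sigma$ divides $\omega$, (c) and (2) give $U=V(\varphi,\varphi)$ almost everywhere on $\Omega^2$. The transferred identities are thus the stated identities for $\mu$. Tameness follows from the boundedness of $U$ and the continuity of $P$ and $Q$. ∎

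### A.3 Integration by parts with simple graphs

Let $q(y,z)=\sum_{j=0}^eq_j(y)z^j$ be a real irreducible factor of $Q$ involving both variables, with $e=\deg_zq$. For $t\le\deg_yq$, apply (2) to $y^tQ(y,\beta_i)Q(y,z)/q(y,z)$, whose degree in $y$ is at most $2d$. We obtain
$$\frac{\sigma(z)y^t}{q(y,z)}=\frac{A\,V(y,z)+A'}{Q(y,\beta_i)}.\tag{4}$$
Here $A,A'$ are polynomials in $y,z,\beta_i$, of degree at most $d$ in $y$ and at most some $d_0$ in $z$.

Fix $k_1$ so large that, with $B=B_{[k_1]}$, the function $\omega(z)^2z^t/B(z)$ is a weight for all $t\le2(d_0+e+\deg\sigma)$. For tame $\mu$ and $0\le j\le e$, define
$$c=\frac{\sigma^2\omega^2}{B},\qquad G_j(y)=\int\frac{z^jc(z)}{q(y,z)}\,d\mu(z),\qquad H_j(a,y)=\frac{G_j(y)-G_j(a)}{y-a}.$$
Note that
$$\sum_jq_j(y)G_j(y)=\int c\,d\mu .\tag{5}$$

**Lemma A.4.** *Let $\mu$ be tame.*

1. *$G$ is holomorphic near each point of $S\setminus\{\sigma=0\}$. On this set, $(1+|y|)|G(y)|$ and $|H(a,y)|$ are bounded.*
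2. *Let $f$ be $\omega(y)y^t$ times a product of factors $G_j(y)$, $G_j(a)$ and $H_j(a,y)$, with at least $t+dk_0$ factors of the first kind. If $k$ is large, then $(\omega/B_{[k_0]})(a)\int f\,d\mu(y)$ is a linear combination of weighted densities rooted at $a$, with coefficients independent of $\mu$. If $a$ does not occur in $f$, the root and its factor may be omitted.*

*Proof.* Let $y_0\in S$ with $\sigma(y_0)\ne0$. By (3) and symmetry, $|Q(y_0,z)|\gtrsim(1+|z|)^d$ on $S$. This bound persists for complex $y$ near $y_0$, which proves holomorphy. We also have
$$H_j(a,y)=\int\frac{z^jc(z)}{q(a,z)q(y,z)}\cdot\frac{q(a,z)-q(y,z)}{y-a}\,d\mu(z).$$
The last quotient is a polynomial of degree less than $\deg_yq$ in each of $a$ and $y$.

Apply (4) to every factor $1/q$ in $G_j(y)$, $yG_j(y)$ and $H_j(a,y)$. Each of these becomes a combination of integrals over a new vertex $z$ carrying a weight. This vertex has at most one edge to $y$ and at most one to $a$. Each use of (4) leaves a factor $y^s/Q(y,\beta_i)$ or $a^s/Q(a,\beta_i)$, with $s\le d$ and $i$ at our disposal. These factors are bounded by (3), which proves part 1.

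For part 2, write $\omega y^t=(\omega/B_{[k_0]})\,B_{[k_0]}y^t$. Expand $B_{[k_0]}y^t$ into monomials, and give at most one power of $y$ to each factor $G_j(y)$. Use a different index $i>k_0$ in each application of (4). The products left at $y$ and at $a$ are then weights. ∎

**A differential system.** Write $\mathcal C\nu(\rho)=\int(z-\rho)^{-1}d\nu(z)$ and $\ell=\mathcal C\mu_0$. Take a nonzero polynomial $p$ with $p(0)=p(1)=0$ and $p\tau$ polynomial. Integrating the derivative of $p(z)h(z)/(z-\rho)$ over $[0,1]$ shows that $p\,(\ell'-\tau\ell)$ is a polynomial. Hence
$$\ell'=\tau\ell+\tau_0\quad\text{with }\tau_0\text{ rational}.$$

The $e$ roots $\rho=\rho(y)$ of $q(y,\cdot)$ are distinct non-constant algebraic functions, because $q$ is irreducible and involves both variables. Put $\Phi_{j\rho}=\rho^jc(\rho)/\partial_zq(y,\rho)$. Partial fractions give
$$\frac{z^jc(z)}{q(y,z)}=\sum_\rho\frac{\Phi_{j\rho}}{z-\rho}+\sum_{l\le dk_1}r_{jl}(y,\beta)\frac{z^l}{B(z)},\tag{6}$$
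with $r_{jl}$ rational. By (3), each $z^l/B(z)$ is bounded on the support of a tame measure.

For a real vector $\kappa$, put $r_j=\sum_lr_{jl}\kappa_l$. Let $T=\operatorname{diag}(\rho'\tau(\rho))$ and $T_0=(\rho'\tau_0(\rho))_\rho$. A bar deletes the row $j=e$. The matrix $\bar\Phi$ is a Vandermonde matrix times an invertible diagonal matrix, so it is invertible for generic $y$. For $X=(X_0,\dots,X_e)$, consider
$$X'=\mathcal A(y,X):=(\Phi'+\Phi T)\,\bar\Phi^{-1}(\bar X-\bar r)+\Phi T_0+r'.\tag{7}$$
The right side is invariant under permutations of the roots. It is therefore rational in $(y,\beta)$ with real coefficients, and it is affine in $(X,\kappa)$. For generic $\beta$, two facts follow.

- If $\mu=\mu_0$ and $\kappa_l=\int z^l/B\,d\mu_0$, then (6) gives $G=\Phi\,(\ell(\rho))_\rho+r$. So $G$ solves (7).
- For every $\kappa$ and every solution $X$, the vector $Y=\bar\Phi^{-1}(\bar X-\bar r)$ solves $Y'=TY+T_0$. Hence, near a generic point where $\rho\notin[0,1]$,
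$$Y_\rho=\ell(\rho)+\tilde h(\rho)\quad\text{for some local solution of }\tilde h'=\tau\tilde h .\tag{8}$$

Choose a nonzero $\xi\in\mathbb R[y,\beta]$, divisible by $y(y-1)\omega$, such that $\xi\tau$ and $\xi\mathcal A$ are polynomial. Let $D$ bound the degrees in $y$ of $\xi$, $\xi\tau$ and $\xi\mathcal A$. Put $K=8D+2$, and choose $N$ with $2N-1\ge2D+K+dk_0$. Define
$$\partial=\frac{\partial}{\partial y}+\sum_j\mathcal A_j\frac{\partial}{\partial X_j},\qquad w=\xi^2\Big(\sum_jX_j^2\Big)^N,\qquad\Lambda(f)=\int(\partial+\tau)(wf)\,d\mu .$$
In such integrals we first differentiate, and then substitute $X=G(y)$.

**Lemma A.5.** *There is $n$ such that every kernel $U\sim_nW$ has a representation $(\Omega,\varphi,\mu)$ as in Lemma A.3, with generic $\beta$ and some real $\kappa$, for which*
$$\int c\,d\mu\ne0,\qquad\int w\,d\mu>0,\tag{9}$$
$$\Lambda(y^tv)=0\qquad(0\le t\le K),\tag{10}$$
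$$\Lambda\Big(v\,\frac{(X_j-G_j(a))^{s+2}}{(y-a)^s}\Big)=0\qquad(s=1,2;\ \mu\text{-a.e. }a).\tag{11}$$
*Here $0\le j\le e$, and $v$ is any polynomial in $X$ of degree at most 10. The integrand in (11) is taken to be zero at $y=a$.*

*Proof.* For $\mu_0$ and the true $\kappa$, each test function $f$ above becomes analytic on $[0,1]$ after substitution. Thus $\Lambda(f)=\int_0^1(hwf)'\,dy=0$.

Write $\Delta=X_j-G_j(a)$. After substitution,
$$\frac{\Delta^{s+2}}{(y-a)^s}=\Delta^2H_j^s,\qquad\partial\,\frac{\Delta^{s+2}}{(y-a)^s}=(s+2)\Delta H_j^s\mathcal A_j-s\Delta H_j^{s+1}.$$
So every integrand is a polynomial in $y,G(y),G(a),H(a,y)$ that is divisible by $\xi(y)$. Its monomials have degree at most $2D+K$ in $y$ and contain at least $2N-1$ factors $G_l(y)$. Taking $v$ to be a monomial and $k$ large, Lemma A.4 turns (10) and (11) into finitely many identities between weighted densities.

Add the identities $\int c\,d\mu=\gamma$ and $\int w\,d\mu=\gamma'$. Let $\lambda(\beta)=(\beta,\kappa,\gamma,\gamma')$ take the values given by $\mu_0$. This map is analytic. For generic $\beta$, the function $c$ is nonzero and does not change sign on $[0,1]$, so $\gamma\ne0$. Then (5) gives $\gamma'>0$. Apply Lemma A.3 with a neighbourhood small enough to preserve these inequalities and the genericity of $\beta$. ∎

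### A.4 Rigidity of the latent measure

Fix $\mu,\beta,\kappa$ from Lemma A.5, and let $Z$ be the finite set of real zeros of $\xi$. By (5) and (9), the set $S\setminus Z$ is nonempty and $w>0$ on it. By Lemma A.4(1) and the choice of $N$, the functions
$$wy^tv,\qquad wy^tv\mathcal A_j,\qquad(\partial+\tau)(wy^tv)\tag{12}$$
are bounded $\mu$-almost everywhere, for $t\le K$ and each polynomial $v(X)$.

We need two lemmas from complex analysis. Call a germ *finitely branched* if it continues meromorphically along all paths avoiding some finite set, with only finitely many resulting germs at each point. Algebraic germs are finitely branched.

**Lemma A.6.** *Let $\nu$ be a finite signed measure on $\mathbb R$. Suppose that some germ of $\mathcal C\nu+\tilde h$ is finitely branched, where $\tilde h'=\tau\tilde h$. Let $t\in(0,1]$, and suppose that near $t$, apart from an atom at $t$, the measure $\nu$ has density $\eta_-h$ on the left and $\eta_+h$ on the right. Then the constants $\eta_-$ and $\eta_+$ are equal.*

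*Proof.* Continue the germ to the vicinity of $t$ inside an open half-plane. There it equals $(\eta_--\eta_+)h(\rho)\log(\rho-t)$ plus a function meromorphic at $t$. Circling $t$ gives infinitely many germs unless $\eta_-=\eta_+$. ∎

**Lemma A.7.** *Put $d_Z(\zeta)=\min(1,\operatorname{dist}(\zeta,Z))$. Let $f$ be holomorphic in the upper half-plane, with $\limsup\operatorname{Im}f\le0$ at every point of $\mathbb R\setminus Z$. If*
$$|f(\zeta)|\lesssim d_Z(\zeta)^6\min(1,\operatorname{Im}\zeta)^{-4}(1+|\zeta|)^{-2},$$
*then $f=0$.*

*Proof.* Let $u=\max(\operatorname{Im}f,0)$, extended by zero. It is continuous and subharmonic on $\mathbb C\setminus Z$.

For $0<p<1$, the value of $u^p$ at the centre of a disc is at most $C_p$ times its mean over the disc. This is the inequality of Hardy–Littlewood and Fefferman and Stein (1972), and we recall the proof of Pavlović (1994). On the unit disc, let $\zeta_0$ maximize $(1-|\zeta|)^2u^p$. On the disc of radius $(1-|\zeta_0|)/2$ about $\zeta_0$, we have $u^p\le4u(\zeta_0)^p$, so $u\lesssim u(\zeta_0)^{1-p}u^p$. The submean inequality there gives $u(0)^p\le(1-|\zeta_0|)^2u(\zeta_0)^p\lesssim\int u^p$.

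Apply this with $p=1/8$ on the disc of radius $d_Z(\zeta)/2$ about $\zeta$. The mean of $|\operatorname{Im}\cdot|^{-1/2}$ over a disc of radius $R$ is $O(R^{-1/2})$. Hence
$$u(\zeta)\lesssim d_Z(\zeta)^2(1+|\zeta|)^{-2}.$$
The maximum principle gives $u=0$. Thus $-\operatorname{Im}f$ is a nonnegative harmonic function. Harnack's inequality gives $-\operatorname{Im}f(it)\ge-\operatorname{Im}f(i)/t$ for $t\ge1$. Since $f(it)=O(t^{-2})$, we get $\operatorname{Im}f=0$, and then $f=0$. ∎

For $\zeta\notin S$ and a polynomial $v(X)$, put
$$\Lambda_\zeta(v)=\Lambda\Big(\frac{v}{\zeta-y}\Big).$$
The next lemma is where finitely many constraints yield infinitely many.

**Lemma A.8.** *$\Lambda_\zeta(v)=0$ for every affine $v$ and every $\zeta\notin S$.*

*Proof.* Suppose not. As $G$ is bounded, the conclusion fails for some real affine $v_0$ that is positive on $G(S\setminus Z)$. Replace $w$ by $v_0w$. Positivity of $w$ and the bounds (12) are preserved, and (10) and (11) hold up to degree 9. Now
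$$\alpha(\zeta):=\Lambda_\zeta(1)\not\equiv0 .$$
The set $\mathbb C\setminus S$ is connected or consists of the two half-planes. By conjugation, $\alpha$ is not identically zero on any component. We shall construct a single-valued solution of (7), and then show that none exists.

*Step 1: a quadratic identity.* For polynomials $v,v'$ of degree at most 7, we claim that
$$(\Lambda_\zeta\otimes\Lambda_\zeta)\big(v(X)v'(X')(X_j-X_j')^4\big)=0.\tag{13}$$
In this step, primes mark a second set of variables. The left side is an integral against $\mu\otimes\mu$. Its integrand vanishes on $y=y'$, because two derivatives leave a factor $(X_j-X_j')^2$. Off the diagonal, use
$$\frac1{(\zeta-y)(\zeta-y')}=\frac1{y-y'}\Big(\frac1{\zeta-y}-\frac1{\zeta-y'}\Big).$$
Both resulting integrands are bounded, by (12) and the boundedness of $H$.

In the first term, differentiate in $(y,X)$ and fix $y=a$. With $\Delta=X_j'-G_j(a)$, what remains is a linear combination of
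$$\frac{v'\Delta^4}{y'-a},\qquad\frac{v'\Delta^3}{y'-a},\qquad\frac{v'\Delta^4}{(y'-a)^2}.$$
By (11), the functional in the primed variables annihilates each of them for $\mu$-almost every $a$. The second term is symmetric. This proves (13).

*Step 2: the functional is carried by one point.* Fix $j$ and an affine $v$. Put $C_i=\Lambda_\zeta(vX_j^i)$. Work over an algebraic closure of the field of meromorphic functions on a component of $\mathbb C\setminus S$.

By (13), the vectors $(C_i,\dots,C_{i+4})$, $0\le i\le6$, span a totally isotropic space for the nondegenerate form $\sum_t(-1)^t\binom4tx_tx'_{4-t}$. This space has dimension at most two. So there is a nontrivial recurrence
$$p_0C_i+p_1C_{i+1}+p_2C_{i+2}=0\qquad(0\le i\le6).$$
On polynomials of degree at most 6, the functional $f\mapsto\Lambda_\zeta(vf(X_j))$ is therefore a combination of evaluations at the roots of $p_0+p_1x+p_2x^2$, with a derivative allowed at a double root. Two distinct roots $x_1,x_2$ cannot both have nonzero coefficients $a_1,a_2$, because (13) would read $2a_1a_2(x_1-x_2)^4=0$. The functional is thus carried by one point.

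By Hermite interpolation, a nonzero functional determines its point. For $v=1$ the functional is nonzero. Its point $\tilde G_j$ is then invariant under the Galois group, so it is a meromorphic function. Comparing $1$, $v$ and $1+v$ shows that the same point serves for every affine $v$. With $\alpha_v=\Lambda_\zeta(v)$, we obtain
$$\Lambda_\zeta(vf(X_j))=\alpha_vf(\tilde G_j)+\chi_{v,j}f'(\tilde G_j)\qquad(\deg f\le6),\tag{14}$$
where $\chi_{v,j}$ is meromorphic. By uniqueness, $\tilde G$ commutes with complex conjugation.

*Step 3: continuation across the support.* Let $y_0\in S\setminus Z$. Suppose first that $y_0$ is not isolated in $S$. For $i=0,1$, the function
$$\zeta\mapsto\Lambda_\zeta\big(X_j^i(X_j-G_j(\zeta))^3\big)$$
extends holomorphically to a disc about $y_0$, since its integrand depends on $\zeta$ polynomially through $G_j(\zeta)$ and $H_j(\zeta,y)$. By (11) and continuity, it vanishes on $S$ in this disc, and hence identically. If $\tilde G_j(\zeta)\ne G_j(\zeta)$, the two test polynomials span all first-order jets at $\tilde G_j(\zeta)$, and (14) gives $\alpha(\zeta)=0$. Therefore $\tilde G_j=G_j$ near $y_0$.

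If $y_0$ is isolated, then for $v=1$,
$$(\zeta-y_0)^2C_i(\zeta)\longrightarrow\mu(\{y_0\})\,w(y_0)\,G_j(y_0)^i\qquad(\zeta\to y_0),$$
and $\mu(\{y_0\})w(y_0)>0$. By (14), $C_0\tilde G_j^2-2C_1\tilde G_j+C_2=0$. Hence $\tilde G_j(\zeta)\to G_j(y_0)$, and the singularity is removable.

Thus $\tilde G$ is single-valued and meromorphic on $\mathbb C\setminus Z$. It is holomorphic near $S\setminus Z$ and equals $G$ on that set.

*Step 4: growth.* Put $d_S(\zeta)=\min(1,\operatorname{dist}(\zeta,S))$. By (10), $\zeta^KC_i=\Lambda(y^KvX_j^i/(\zeta-y))$. With (12), this gives
$$|C_i|\lesssim d_S^{-2}(1+|\zeta|)^{-K}\qquad(i\le5).$$
By (14), for $1\le i\le4$,
$$(\chi_{v,j}\tilde G_j^{i-1})^2=C_i^2-C_{i-1}C_{i+1},\qquad\alpha_v\tilde G_j^i=C_i-i\chi_{v,j}\tilde G_j^{i-1}.$$
So the five functions $\alpha_v\tilde G_j^i$, $0\le i\le4$, obey the same bound and are holomorphic off $S$. Their Wronskian is $288\,(\alpha_v\tilde G_j'^2)^5$. By Cauchy's estimates it is $O(d_S^{-20}(1+|\zeta|)^{-5K})$. Consequently,
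$$|\alpha_v|\,\big(1+|\tilde G|^2+|\tilde G'|^2\big)\lesssim d_S^{-4}(1+|\zeta|)^{-K}.\tag{15}$$

*Step 5: positivity.* Define
$$E_j(\zeta)=\xi(\zeta)\big(\mathcal A_j(\zeta,\tilde G(\zeta))-\tilde G_j'(\zeta)\big),\qquad\chi_j=\chi_{1,j}=\alpha_{X_j}-\alpha\tilde G_j,$$
and put $F_1=\xi^7\chi_jE_j$ and $F_2=\xi^6\alpha E_j^2$. We have
$$|\xi|\lesssim d_Z(1+|\zeta|)^D,\qquad|E_j|\lesssim(1+|\zeta|)^D(1+|\tilde G|+|\tilde G'|).$$
By (15) and $K=8D+2$, both $F_1$ and $F_2$ are holomorphic off $S$ and satisfy the growth bound of Lemma A.7. They are real on $\mathbb R\setminus S$.

Let $I$ be a small interval about a point of $S\setminus Z$. In $\chi_j=\Lambda\big((X_j-\tilde G_j(\zeta))/(\zeta-y)\big)$, substitute $X=\tilde G(y)$ for $y\in I\cap S$, as Step 3 allows. Taylor expansion shows that, near that point,
$$\chi_j(\zeta)=\int_I\frac{w(y)E_j(y)/\xi(y)}{\zeta-y}\,d\mu(y)+\text{a holomorphic function}.$$
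Multiplying by $\xi^7E_j$ gives
$$F_1(\zeta)=\int_I\frac{w(y)\xi(y)^6E_j(y)^2}{\zeta-y}\,d\mu(y)+\text{a holomorphic function},\tag{16}$$
and the last function is real on the real axis. The measure in (16) is nonnegative, so the integral has nonpositive imaginary part in the upper half-plane. Lemma A.7 yields $F_1=0$. Stieltjes inversion in (16) then gives $E_j=0$ on $S\setminus Z$.

It follows that $F_2$ extends holomorphically across $S\setminus Z$. Indeed, near a non-isolated point $E_j$ vanishes identically. At an isolated point, the zero of $E_j^2$ cancels the double pole of $\alpha$. Thus $F_2$ is real on $\mathbb R\setminus Z$, and Lemma A.7 gives $F_2=0$. Since $\alpha\not\equiv0$, every $E_j$ vanishes identically.

*Step 6: contradiction.* We have shown that $\tilde G$ is a single-valued meromorphic solution of (7) on $\mathbb C\setminus Z$. In (8), the left side is then a rational expression in $\tilde G(y)$ and algebraic functions of $y$. As $y$ is algebraic in $\rho$, a germ of $\ell+\tilde h$ is finitely branched. But $\mu_0$ has density $h$ to the left of 1 and density zero to its right. This contradicts Lemma A.6. ∎

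### A.5 Proof of Theorem 3.1

*$3\Rightarrow1$.* Take $n$ from Lemma A.5, and let $U\sim_nW$ be any kernel. For affine $v$, the distribution $u\mapsto\Lambda(u(y)v)$ is a finite measure plus the derivative of a finite measure. By Lemma A.8, its Cauchy transform vanishes. So does its Poisson integral, and the distribution is zero.

Let $u$ be smooth and supported near a point of $S\setminus Z$. Then
$$0=\Lambda\big(u(y)(X_j-G_j(y))\big)=\int uw\,\big(\mathcal A_j(y,G)-G_j'\big)\,d\mu .$$
Hence $G'=\mathcal A(y,G)$ on $S\setminus Z$, and $\partial$ is the ordinary derivative there. Let $\tilde h$ be a positive local solution of $\tilde h'=\tau\tilde h$. The equation $\Lambda(u)=0$ becomes
$$\int\tilde h^{-1}(\tilde hwu)'\,d\mu=0 .$$
Since $w>0$, the distribution $\mu/\tilde h$ has zero derivative near the point. Therefore, on each component of $\mathbb R\setminus Z$, the measure $\mu$ is either zero or has a positive density solving $\tilde h'=\tau\tilde h$.

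As $S\setminus Z$ is nonempty, it contains an interval, on which $G$ solves (7). Integrating (6) against $\mu$ shows that $(\bar\Phi^{-1}(\bar G-\bar r))_\rho$ equals $\mathcal C\mu(\rho)$ plus an algebraic function. By (8), a germ of $\mathcal C(\mu-\mu_0)-\tilde h$ is algebraic, for some solution $\tilde h$.

Apply Lemma A.6 to $\nu=\mu-\mu_0$ at every $t\in Z\cap(0,1]$. On some interval $(0,1+\epsilon)$, the absolutely continuous part of $\nu$ then has density $\eta h$, with a single constant $\eta$. To the right of 1 we have $\nu=\mu\ge0$, so $\eta\ge0$. Hence $\mu\ge\mu_0$. Since $\mu$ has mass at most one, $\mu=\mu_0$.

Thus $\Omega$ has full measure, $\varphi$ has law $\mu_0$, and $U=V(\varphi,\varphi)$ almost everywhere. So $U$ is weakly isomorphic to $W$. This also proves the last assertion of the theorem.

*$1\Rightarrow2$.* This is the argument of Lovász and Szegedy (2011, Theorem 7.1). Suppose that $W=\sum_ia_if_i\otimes f_i$ is a finite sum, with continuous $f_i$. Densities on at most $n$ vertices depend on the latent law only through the integrals of the monomials in the $f_i$ of degree less than $n$. By Carathéodory's theorem, a finitely supported probability measure on $[0,1]$ has the same integrals. It defines a step graphon $U\sim_nW$. Since $W$ is continuous and non-constant, its values have a different distribution from those of $U$. The two are not weakly isomorphic.

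*$2\Rightarrow3$.* If $Q$ splits, expanding $P$ into monomials shows that $W$ has finite rank. ∎

### A.6 Proof of Corollary 3.2

Approximate the graphon in $C^r$ by a symmetric polynomial $p$ with values in $(0,1)$. For small $\epsilon>0$, the function $V=p+\epsilon/(1+u+v)$ is a rational graphon whose denominator does not split.

Suppose that its sections factor through a rational map $\pi$ of degree at least two. For generic $v$, the fibre of $\pi$ through $-1-v$ contains a second finite point, which is then also a pole of $V(\cdot,v)$. This section has only one finite pole. So $V$ is primitive, and Theorem 3.1 applies with $h=1$. ∎

### A.7 Proof of Theorem 3.3

Each term of $\Gamma(W)$ has mean at most one, so Markov's inequality gives part 1.

On the event $W\in\mathcal K_\delta$, we also have $\widehat W\in\mathcal K_\delta$, and every $U\in\mathcal K_\delta$ satisfies
$$\|p_n(U)-p_n(W)\|\le2\sqrt{\bar n/(\delta M_n)} .$$
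The map $p_n$ is continuous on the compact set $\mathcal W(L,L_1)$. If $W$ is $n$-identifiable, it is the only member with value $p_n(W)$. So the largest distance $\epsilon_M$ from $W$ compatible with this inequality tends to zero. As $\delta$ is arbitrary and $\|\widehat W-W\|_\infty\le1$, part 2 follows.

For part 3, write $W=\sum_ia_if_i\otimes f_i$. Choose a nonzero polynomial $\eta$ orthogonal to all monomials in the $f_i$ of degree less than $\bar n$, including 1, and scale it to be small. Let $\phi$ be the quantile function of the density $1+\eta$, and put $U=W(\phi,\phi)$. Then $U\sim_{\bar n}W$, and $\phi$ is $C^1$-close to the identity. For $u<u'$,
$$g_U(u')-g_U(u)\ge(L_1-L\|\eta\|_\infty)(\phi(u')-\phi(u)).$$
So $U$ lies in $\mathcal W(2L,L_1/2)$ and is close to $W$.

It remains to see that $U\ne W$. Under iteration of the increasing homeomorphism $\phi$, every point converges, and all points in an interval without fixed points have the same limit. Such an interval exists because $\eta\ne0$. If $U=W$, iteration shows that the rows of $W$ coincide on this interval. This contradicts the strict monotonicity of $g_W$. ∎

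### A.8 Proof of Proposition 4.1

Put $\kappa=((1-\epsilon)^{-2}-1)^{-1}$. Then
$$W_\epsilon=\kappa\sum_{i\ge1}(i+1)(\epsilon uv)^i,$$
which gives the convergence to $uv$. The degree function is $g(u)=\kappa\epsilon u/(1-\epsilon u)$. For a graphon $U$, write $s=g_U(x)$ and $s'=g_U(x')$, and define
$$F_U(x,x')=(U(x,x')+\kappa)\big(\epsilon(\kappa+s)(\kappa+s')-ss'\big)^2-\kappa\epsilon^2(\kappa+s)^2(\kappa+s')^2 .$$
We have $F_{W_\epsilon}=0$. The number $t(C_4,F_U)$ is the sum of the fourth powers of the eigenvalues of $F_U$. It is also a fixed linear combination of densities in $U$ of simple graphs with four central vertices and at most four leaves at each. Hence $U\sim_{20}W_\epsilon$ implies $F_U=0$ almost everywhere.

Put $\varphi=g_U/(\epsilon(\kappa+g_U))$, which takes values in $[0,2-\epsilon]$. With $\varphi'=\varphi(x')$, we get
$$(U+\kappa)(1-\epsilon\varphi\varphi')^2=\kappa .$$
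Since $U\le1$, this gives $|1-\epsilon\varphi\varphi'|\ge1-\epsilon$. Also $\epsilon\varphi\varphi'\le\epsilon(2-\epsilon)^2<2-\epsilon$. Therefore $\varphi\varphi'\le1$ almost everywhere, so $\varphi\le1$. We conclude that $U=W_\epsilon(\varphi,\varphi')$ and $g(\varphi)=g_U$.

Let $\mu$ be the law of $\varphi$, let $\mu_0$ be the uniform law, and put $\nu=\mu-\mu_0$. The integrals of $W_\epsilon$ against $\mu\otimes\mu$, $\mu\otimes\mu_0$ and $\mu_0\otimes\mu_0$ all equal the common edge density. Thus
$$0=\iint W_\epsilon\,d\nu\,d\nu=\kappa\sum_{i\ge1}(i+1)\epsilon^i\Big(\int y^i\,d\nu\Big)^2 .$$
All moments of $\nu$ vanish. Hence $\mu=\mu_0$, and $U$ is weakly isomorphic to $W_\epsilon$. ∎
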